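# Split $K_5$ Minors and the Tightness of a Sparse Polyhedral Relaxation of the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a tree decomposition of the sparsity graph of a max-cut problem, one obtains a relaxation by imposing the max-cut polytope on every bag. Lu, Deng, Fang and Xing proved that this relaxation is tight when any two bags share at most three vertices. We give a weaker sufficient condition, which permits overlaps of any size. We also give a necessary condition for tightness under all weights, which forbids a $K_5$ minor that is split by the decomposition. Our main theorem shows that the two conditions are equivalent, and thus characterize tightness, in three cases. The first covers decompositions produced by vertex elimination, on a class of graphs containing all 4-connected graphs and all graphs without a $K_5$ minor. The other two cover arbitrary decompositions, for chordal graphs and for arbitrary graphs with unrestricted linear terms. The main tool is a rooted strengthening of Wagner's theorem on 4-connected nonplanar graphs.

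**Keywords** Max-Cut · Tree Decomposition · Polyhedral Relaxation · Rooted Minor

**Mathematics Subject Classification** 90C27 · 90C57 · 05C83

## 1 Introduction

We study the max-cut problem in the form

$$\max\{x^TQx \mid x\in\{-1,+1\}^n\},\tag{MC}$$

where the off-diagonal nonzeros of the symmetric matrix $Q$ lie on the edges of a connected graph $G=(V,E)$. Let $\mathbb P^k$ be the convex hull of the matrices $xx^T$ with $x\in\{-1,+1\}^k$. Each tree decomposition $\mathcal T$ of $G$ defines the relaxation

$$\max\{Q\cdot X \mid X[C]\in\mathbb P^{|C|}\text{ for every bag }C\text{ of }\mathcal T\}.\tag{PR}$$

We call (PR) *tight on $G$* if it has the same optimal value as (MC) for every such $Q$.

Two lines of work give sufficient conditions for tightness. The first restricts the decomposition. Lu, Deng, Fang and Xing [9, Theorem 3.1] proved that (PR) is tight if any two bags share at most three vertices. This is closely related to Barahona's description of the cut polytope of a clique sum of order at most three [1]. The second line restricts the graph. Barahona and Mahjoub [3] showed that the cycle and edge inequalities describe the cut polytope exactly when the graph has no $K_5$ minor. Chimani et al. [4] treated graphs without a $K_{3,3}$ minor.

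Minor-based conditions have also been studied for the triangle relaxation with prescribed signs [16] and for higher Sherali–Adams relaxations [13]. In those relaxations, local distributions have equal marginals on their overlaps. In (PR), only their second moments agree. To the best of our knowledge, no converse to the theorem of [9] has been given that takes into account which edges are actually present in $G$.

This paper makes three contributions.

1) For every $G$ and $\mathcal T$, we give a sufficient condition and a necessary condition for tightness on $G$ (Theorem 4.1). The sufficient condition combines the two lines of work above and contains the theorem of [9] as a special case. The necessary condition is that $\mathcal T$ splits no $K_5$-model, in the sense of Definition 2.3.

2) Our main result, Theorem 4.2, shows that both conditions are equivalent to tightness in three cases:
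   - $\mathcal T$ comes from an elimination ordering, and $G$ has a faithful 3-decomposition (Definition 2.2);
   - $\mathcal T$ is arbitrary, and $G$ is chordal;
   - $\mathcal T$ is arbitrary, and $G$ has a vertex adjacent to all others, as happens when linear terms are homogenized.

3) For the first case, we prove that a 4-connected nonplanar graph has a $K_5$ minor in which any prescribed vertex with a non-neighbor is a branch set, and a second branch set avoids its neighborhood, the two being joined by a path (Theorem 3.1). Wagner's theorem [15] gives an unrooted $K_5$ minor, and results on rooted $K_4$ minors [7, 10] control a single branch set. The new point is the control of the second one.

Section 2 collects the graph-theoretic tools. Section 3 proves the rooted minor theorem, Section 4 applies it to (PR), and Section 5 concludes.

We write $X[C]$ for the principal submatrix indexed by $C$, and $N(u)$ for the neighborhood of $u$. A vertex is *universal* if it is adjacent to all others. A vertex set is *connected* if it is nonempty and induces a connected subgraph. Two disjoint sets are *adjacent* if an edge joins them.

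## 2 Preliminary results in graph theory

We use the standard notion of a tree decomposition [6]. Recall that vertices which pairwise share a bag all lie in one bag. We also use repeatedly that disjoint connected sets in a connected graph can be enlarged to a partition of the graph into connected sets.

**Definition 2.1 (Elimination decomposition)** Order the vertices of $G$. Process them in this order, each time making the later neighbors of the current vertex pairwise adjacent. A tree decomposition whose bags are the maximal cliques of the resulting chordal graph is an *elimination decomposition*.

This includes the decompositions from the greedy fill-in heuristic used in [9], and those of all inclusion-minimal chordal extensions. Elimination decompositions have the following properties [12].

- (E1) Two vertices in a common bag are joined by a path of $G$ whose inner vertices precede both of them.
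- (E2) A vertex and all later vertices sharing a bag with it lie in one bag.

**Definition 2.2 (Faithful 3-decomposition)** A *3-decomposition* of $G$ is a tree decomposition in which any two bags share at most three vertices. We call its bags *parts*, to distinguish them from the bags of $\mathcal T$. The *torso* of a part $A$ is obtained from $G[A]$ by joining any two vertices that lie together in another part. The 3-decomposition is *faithful* if every torso that has a $K_5$ minor is 4-connected, and $G$ contains a subdivision of that torso in which each vertex represents itself.

If a walk of $G$ joins two distinct vertices of a part $A$ and has no inner vertex in $A$, then its ends are adjacent in the torso.

By Tutte's decomposition [14], every graph has a tree decomposition with overlaps of size at most two whose torsos are cycles, graphs on at most two vertices, or 3-connected graphs. The last are the *3-connected components*. The graph contains a subdivision of each of them in which every vertex represents itself.

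**Lemma 2.1** *The graph $G$ has a faithful 3-decomposition in each of the following cases.*

*(i) In every 3-connected component with a $K_5$ minor, every separating set of three vertices is a triangle.*

*(ii) $G$ is chordal. Here the torsos can be taken to be induced subgraphs.*

*(iii) $G$ has a universal vertex $o$. Here every part can be taken to contain $o$.*

*Proof* When a graph is split along a separating clique, any separating set of a resulting piece also separates the original graph. In case (i), start from Tutte's decomposition and repeatedly split the components with a $K_5$ minor along separating triangles. The final pieces are $K_4$ or 4-connected, and they are the torsos of the refined decomposition.

In case (ii), minimal separators are cliques. Splitting along those of size at most three leaves induced subgraphs that are 4-connected or have at most four vertices.

In case (iii), add $o$ to every part of Tutte's decomposition of $G-o$. The 3-connected torsos become 4-connected, and the others become planar graphs. □

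Case (i) contains all 4-connected graphs and all graphs without a $K_5$ minor, and it is closed under subdivision.

**Definition 2.3 (Split $K_5$-model)** A *$K_5$-model with poles $U,W$* consists of five disjoint connected sets $U,W,B_1,B_2,B_3$ and a $U$–$W$ path avoiding $B_1\cup B_2\cup B_3$. Every two of the five sets must be adjacent, except possibly $U$ and $W$. The model is *split* by $\mathcal T$ if no bag meets both poles.

A model in a graph $F$ lifts to any subdivision of $F$. Each pole receives only the inner vertices of subdivided edges with both ends in that pole. The other required subdivided edges are assigned to the sets $B_i$ or to the path. In particular, a pole consisting of one vertex is unchanged.

**Lemma 2.2** *Let $u,v$ be distinct vertices of a 4-connected graph $F$. Suppose that $F$ is chordal and $u,v$ are nonadjacent, or that $F$ has a universal vertex $o$. Then $F$ has a $K_5$-model with poles $\{u\},\{v\}$.*

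*Proof* Take four internally disjoint $u$–$v$ paths. In the chordal case, they all meet a minimal $u$–$v$ separator, which is a clique. Their interiors are therefore pairwise adjacent, and we are done.

Suppose that $o\notin\{u,v\}$. We may assume that one path is $uov$. At least two of the other three have nonempty interiors. Enlarge the nonempty interiors to a partition of the connected graph $F-\{u,v,o\}$. Two of the resulting sets are adjacent. Together with $\{o\}$ and the remaining path, they give the model.

Finally, suppose by symmetry that $o=u$. Choose three neighbors $p_1,p_2,p_3\ne u$ of $v$. The 2-connected graph $F-\{u,v\}$ has paths from $p_3$ to $p_1$ and to $p_2$ that meet only in $p_3$. Delete $p_3$ from them and enlarge them to a partition $B_1,B_2$ of $F-\{u,v,p_3\}$. Take $B_3=\{p_3\}$ and the path $uv$. □

We also need the two paths theorem. For a cyclically ordered vertex set $S$, a *cross* consists of disjoint $a$–$b$ and $c$–$d$ paths, where $a,c,b,d\in S$ are distinct and occur in this order.

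**Lemma 2.3** ([11, Theorem 2.4]; see also [8, Theorem 3.1]) *Let $S$ be a cyclically ordered set of vertices of a graph $\Gamma$. Suppose that $\Gamma$ has no separation $(A,B)$ with $|A\cap B|\le3$, $S\subseteq A$ and $B\setminus A\ne\emptyset$. Then $\Gamma$ has a cross, or $\Gamma$ can be drawn without crossings in a disk with $S$ on the boundary in the given order.*

## 3 A rooted minor theorem for 4-connected graphs

Throughout this section, $F$ is 4-connected and $u$ is a vertex of $F$ that is not universal. Put $S=N(u)$ and $\Gamma=F-u$. Then $\Gamma$ is 3-connected.

A *hub* is a connected set $W\subseteq V(\Gamma)\setminus S$. A *strand* for $W$ is a connected set of $\Gamma-W$ that meets $S$ and is adjacent to $W$. A *frame* is a hub with four disjoint strands. Its *pattern* is the graph on the four strands in which adjacent strands are joined.

If a pattern contains a triangle, the frame gives a $K_5$-model with poles $\{u\},W$, the fourth strand providing the path. The next three lemmas describe $F$ under the opposite assumption:

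(H) No frame has a triangle in its pattern.

**Lemma 3.1** *Under (H), some frame has a 4-cycle as its pattern.*

*Proof* By (H), it suffices to find a pattern containing a cycle. Fix $v\notin S\cup\{u\}$, and let $\Delta=F-\{u,v\}$, which is 2-connected. Take four internally disjoint $u$–$v$ paths $R_0,\dots,R_3$, with interiors $P_0,\dots,P_3$.

We first apply Tutte's rerouting argument for bridges. Call a component of $\Delta-\bigcup P_i$ *shared* if it is adjacent to at least two of the $P_i$, and *private* otherwise. Choose the paths to maximize the number of vertices in shared components and, subject to this, to minimize their total length.

Consider replacing a subpath of $R_i$, with nonempty interior $I$, by a chord or by a path through a private component adjacent to $P_i$. Afterwards $I$ lies in a component adjacent to the new $P_i$. This is clear if an end of the subpath lies in $P_i$. Otherwise $I$ is the old $P_i$, which is adjacent to the private component containing the new one. Thus the vertices of shared components remain in shared components. The vertices of $I$ join them if $I$ is adjacent to another $P_j$ or to a shared component.

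It follows that every $R_i$ is induced. Define the *span* of a private component adjacent to $P_i$ as the set of vertices of $R_i$ strictly between its first and last neighbors on $R_i$. A span is nonempty, since the component has at least four neighbors, all on $R_i$. By the choice of the paths, a span is adjacent to no other $P_j$ and to no shared component.

If a private component existed, take a maximal subpath of $P_i$ covered by spans. This subpath, together with the private components adjacent to it, would have only two neighbors in $F$. Hence all components are shared.

Case 1) $\Delta-P_i$ is connected for every $i$. Contracting each $P_i$ to a vertex $p_i$ gives a 2-connected graph $\Delta'$. Take two paths from $p_0$ to $\{p_1,p_2,p_3\}$ that meet only in $p_0$, each stopping at its first vertex in this set. Delete $p_0$ from them. Enlarge these two paths and the unused $p_j$ to a partition of $\Delta'-p_0$.

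Undoing the contractions and including $P_0$ gives four strands for the hub $\{v\}$. The three strands other than $P_0$ induce a connected subgraph of the pattern, and $P_0$ is adjacent to two of them. So the pattern contains a cycle.

Case 2) After relabeling, $\Delta-P_0$ has components $D_1,\dots,D_r$ with $r\ge2$. Each contains one of $P_1,P_2,P_3$, so $r\le3$. Write $P_0=x_1\dots x_m$, where $x_1$ is its only vertex in $S$.

Let $l_j$ and $h_j$ be the least and greatest indices of neighbors of $D_j$ on $P_0$. Since $\Delta$ is 2-connected, $l_j<h_j$. Assume that $l_1\le\dots\le l_r$, and put $t=l_2$. Then $h_j>t$ for $j\ge2$. Also $h_1>t$, since otherwise $x_t$ would separate $D_1$ from $D_2$ in $\Delta$.

Thus $W=\{x_{t+1},\dots,x_m\}$ is a hub adjacent to $v$ and to every $D_j$. The set $L=\{x_1,\dots,x_t\}$ is a strand adjacent to $D_1$ and $D_2$. If $r=3$, the strands $L,\ D_1\cup\{v\},\ D_2,\ D_3$ contradict (H).

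If $r=2$, one component $D$ contains exactly one of $P_1,P_2,P_3$. Partition the other into connected sets $D',D''$, each containing one of these paths, with $D'$ adjacent to $W$. Consider the strands $L,\ D,\ D',\ D''\cup\{v\}$. The last is adjacent to $D$ and $D'$. The first is adjacent to $D$ and to one of $D',D''$. So the pattern contains a cycle. □

**Lemma 3.2** *Under (H), there is a hub $W$ such that $Z=\Gamma-W$ is a cycle and every vertex of $Z$ has a neighbor in $W$.*

*Proof* Among the frames whose pattern is a 4-cycle, choose one with $|W|$ maximum. Denote its strands in cyclic order by $B_0,\dots,B_3$, with indices modulo four. Enlarge them to a partition of the component of $\Gamma-W$ containing them. By (H), the pattern remains a 4-cycle.

Any other component of $\Gamma-W$ is adjacent to $W$. If it avoids $S$, it can be added to $W$. If it meets $S$, it forms a frame with $B_0\cup B_1$, $B_2$ and $B_3$ that contradicts (H). Thus the $B_i$ partition $\Gamma-W$.

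Let $A$ be the set of vertices of $\Gamma-W$ adjacent to $W$, so that $|A|\ge4$. We claim that

$$\text{for }x\in A\cap B_i,\text{ no component of }B_i-x\text{ is adjacent to both }B_{i-1}\text{ and }B_{i+1}.\tag{1}$$

Suppose that $D$ is such a component. The set $B_i\setminus D$ is connected and contains $x$. If it meets $S$, it is a strand, and the pairwise adjacent strands $B_{i-1}\cup D$, $B_{i+1}$, $B_{i+2}$ contradict (H). Otherwise, add $B_i\setminus D$ to $W$ and replace $B_i$ by $D$. This contradicts the maximality of $W$, and proves (1).

For a cycle of $\Gamma-W$, let $e_i$ count its edges between $B_i$ and $B_{i+1}$. Each sum $e_{i-1}+e_i$ is even, so the four numbers have the same parity. Call the cycle *winding* if they are odd.

If a cycle avoids some $x\in A\cap B_i$, then by (1) it always leaves $B_i$ toward the strand from which it entered. It is therefore not winding. Hence every winding cycle contains $A$. A winding cycle $Z$ exists, since we can pass once through each of the four strands.

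Consider a path of $\Gamma-W$ with distinct ends $p,q$ on $Z$ and no other vertex or edge on $Z$. It forms two cycles with the two $p$–$q$ arcs of $Z$, and one of these is winding. Consequently,

$$\text{one of the two open arcs between }p\text{ and }q\text{ avoids }A.\tag{2}$$

Suppose that the open arc between consecutive vertices $a,a'$ of $A$ on $Z$ is nonempty. Take a shortest path in $\Gamma-\{a,a'\}$ from this arc to the rest of $Z$. It avoids $W$, since it starts outside $A$ and its inner vertices lie outside $Z\supseteq A$. This contradicts (2). Hence $V(Z)=A$.

Now (2) shows that $Z$ has no chord. A component of $\Gamma-W-V(Z)$ would have at least three neighbors on $Z$. Two of them would be nonconsecutive, again contradicting (2). Thus $\Gamma-W=Z$. □

Fix $W$ and $Z$ as in Lemma 3.2, and note that $S\subseteq V(Z)$. A *crossing partition* consists of:

- a partition of $V(Z)$ into consecutive arcs $Z_0,Z_1,Z_2,Z_3$, each meeting $S$;
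- a partition of $W$ into connected sets $W_0,W_1$, where $W_0$ is adjacent to $Z_0$ and $Z_2$, and $W_1$ is adjacent to $Z_1$ and $Z_3$.

A cycle and a cross are combined in [7, Lemma 7] to produce a rooted $K_4$ minor. The next proof starts from the same two objects, but keeps the cycle fixed.

**Lemma 3.3** *If (H) holds and $F$ is nonplanar, then a crossing partition exists.*

*Proof* Order $S$ along $Z$. Lemma 2.3 applies because $F$ is 4-connected. A drawing of $\Gamma$ in a disk with $S$ on the boundary would extend to a planar drawing of $F$. Hence there is a cross.

Choose a cross $M_1,M_2$ with as few edges outside $Z$ as possible. Call the components of $M_1\cap Z$ and $M_2\cap Z$ *segments*. The four ends of the cross lie in four different segments, which we call *end segments*.

Along $Z$, the segments belong alternately to $M_1$ and $M_2$. Otherwise, a shortcut along $Z$ between two consecutive segments of one path would reduce the number of edges outside $Z$.

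Moreover, only end segments meet $S$. Indeed, suppose that another segment of $M_j$ contains $s\in S$. One of the two subpaths of $M_j$ from $s$ to an end forms a cross with the other path, and this cross has fewer edges outside $Z$.

Suppose that there are more than four segments, and hence at least six. After relabeling, there are five consecutive segments $Y_1,\dots,Y_5$ such that $Y_3$ is an end segment of $M_1$ and $Y_2$ is not an end segment. Then $Y_1,Y_5\subseteq M_1$ and $Y_2,Y_4\subseteq M_2$. The segment $Y_2$ is a hub.

Consider the four connected sets given by $Y_3$, by $M_1-Y_3$, and by the two components of $M_2-Y_2$. Each contains an end of the cross, and so meets $S$. Add each gap of $Z$ between consecutive segments to the set containing an adjoining segment other than $Y_2$. All four sets are now strands for $Y_2$.

The strands containing $Y_3$ and $Y_5$ are adjacent along $M_1$. The strand containing $Y_4$ is adjacent to both along $Z$. This contradicts (H).

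So there are exactly four segments. Since $Z$ is induced, the vertices of each $M_j$ outside $Z$ form a nonempty path in $W$. Enlarge these two paths to a partition of $W$, and enlarge the four segments to a partition of $Z$. □

We can now prove the rooted minor theorem.

**Theorem 3.1** *Let $F$ be a 4-connected nonplanar graph, and let $u$ be a vertex that is not universal. Then $F$ has a $K_5$-model with poles $\{u\}$ and $W$ such that $W\cap N(u)=\emptyset$.*

*Proof* Suppose not. Then (H) holds, and Lemma 3.3 gives a crossing partition. In every crossing partition,

$$\text{the neighbors of }W_0\text{ and }W_1\text{ on }Z\text{ are exactly }Z_0\cup Z_2\text{ and }Z_1\cup Z_3,\text{ respectively.}\tag{3}$$

To see this, suppose that $W_0$ is adjacent to $Z_1$. The hub $W_0$ then has the strands $Z_0,\ Z_1,\ Z_3\cup W_1,\ Z_2$. The first three are pairwise adjacent, contrary to (H). The other cases are symmetric. Since every vertex of $Z$ has a neighbor in $W$, (3) follows.

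If some arc has at least two vertices, move one of its ends to the adjoining arc, keeping a vertex of $S$ in the original arc. By (3), the result is again a crossing partition, and it violates (3). Hence each $Z_i$ is a single vertex $z_i$.

Choose a crossing partition with these arcs and with $|W_0|$ minimum. Let $R$ be a $z_0$–$z_2$ path with interior in $W_0$. Every $x\in W_0$ adjacent to $W_1$ lies on $R$. Otherwise, we could keep only the component of $W_0-x$ containing the interior of $R$, and move the rest of $W_0$ to $W_1$.

If there were two such vertices $x$, cut $R$ at an edge between them. The two resulting paths, together with $\{z_1\}$ and $\{z_3\}$, would be strands for $W_1$ contradicting (H). Hence $x$ is unique.

The set $W_0\setminus\{x\}$ now has all its neighbors in $\{x,z_0,z_2\}$, so it is empty. By (3), $x$ is the only neighbor of $z_0$ and of $z_2$ in $W$, and it is not adjacent to $z_1$ or $z_3$.

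Minimizing $|W_1|$ instead gives a vertex $y\ne x$ that is the only neighbor of $z_1$ and of $z_3$ in $W$. The set $W\setminus\{x,y\}$ has all its neighbors in $\{x,y\}$, so it is empty. Then $x$ has degree three, contradicting 4-connectivity. □

## 4 The tightness of the sparse polyhedral relaxation

We compare the following three statements about $G$ and $\mathcal T$.

- (S1) $G$ has a 3-decomposition in which every part whose torso has a $K_5$ minor is contained in a bag of $\mathcal T$.
- (S2) The relaxation (PR) is tight on $G$.
- (S3) No $K_5$-model in $G$ is split by $\mathcal T$.

If any two bags share at most three vertices, then $\mathcal T$ itself witnesses (S1). In general, (S1) places no bound on the overlaps. For example, it holds for every tree decomposition of a graph obtained from a planar graph by attaching cliques of any size along triangles.

### 4.1 A sufficient condition and a necessary condition

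Call a symmetric matrix *metric* if it has unit diagonal, has entries in $[-1,1]$, and satisfies the triangle inequalities

$$\sigma_1X_{ij}+\sigma_2X_{ik}+\sigma_3X_{jk}\ge-1$$

for all distinct $i,j,k$ and all signs with $\sigma_1\sigma_2\sigma_3=1$. Every matrix in a max-cut polytope is metric. We use three known results.

**Lemma 4.1**

*(i)* ([2, 3]; see [5, Section 27.3]) *If $H$ is chordal and $X[C]$ is metric for every clique $C$ of $H$, then some metric matrix agrees with $X$ on the edges of $H$.*

*(ii)* ([3]) *If $F$ has no $K_5$ minor and $X$ is a metric matrix indexed by $V(F)$, then some matrix in $\mathbb P^{|V(F)|}$ agrees with $X$ on the edges of $F$.*

*(iii)* ([1]; [9, Lemma 3.2]) *If $Y[A]\in\mathbb P^{|A|}$ for every part $A$ of a 3-decomposition of $G$, then some matrix in $\mathbb P^n$ agrees with $Y$ on every part.*

**Theorem 4.1** *For every $G$ and every tree decomposition $\mathcal T$ of $G$, (S1) implies (S2), and (S2) implies (S3).*

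*Proof* Assume (S1), and let $X$ be feasible for (PR). The graph joining all pairs that share a bag is chordal, and each of its cliques lies in a bag. By Lemma 4.1(i), we may make $X$ metric without changing it on any bag.

For each part $A$, choose $Y^A\in\mathbb P^{|A|}$ agreeing with $X$ on the edges of the torso. If $A$ lies in a bag, take $X[A]$. Otherwise, use Lemma 4.1(ii).

The intersection of two parts is a clique in both torsos, so the matrices $Y^A$ agree on their overlaps. Lemma 4.1(iii) gives a matrix in $\mathbb P^n$ that agrees with $X$ on $E$ and on the diagonal. This proves (S2).

Now suppose that a model $U,W,B_1,B_2,B_3$ is split. We may assume that its path meets the poles only at its ends. The poles are nonadjacent, so the interior $B_0$ of the path is nonempty.

We use a form of the pentagonal inequality with one subdivided edge [3]. For signs $\alpha,\beta,\xi_0,\dots,\xi_3$, put

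$$g=(\alpha+\beta)(\xi_1+\xi_2+\xi_3)+(\alpha-\beta)\xi_0-\xi_1\xi_2-\xi_1\xi_3-\xi_2\xi_3.$$

Let $s=\xi_1+\xi_2+\xi_3$, so that $|s|\in\{1,3\}$. If $\alpha=\beta$, then $g\le2|s|-(s^2-3)/2=3$. If $\alpha\ne\beta$, then $g\le2+1=3$.

Associate $\alpha,\beta,\xi_i$ with $U,W,B_i$, respectively. For each of the eleven monomials of $g$, choose an edge of $G$ between the corresponding sets and give it the coefficient of that monomial. Choose a spanning tree in each of the six sets, and give coefficient $4$ to each of the $m$ edges of these trees. This defines a quadratic form $x^TQx$ supported on $G$.

If $x$ is constant on each of the six sets, then $x^TQx\le4m+3$. Otherwise, some tree edge contributes $-4$, and $x^TQx\le4m-8+11$. Thus (MC) has value at most $4m+3$.

To construct a feasible point of (PR), consider two distributions:

- $(\xi_0,\dots,\xi_3)$ is uniform on the sign vectors with product $-1$, and $\alpha=(\xi_0+\xi_1+\xi_2+\xi_3)/2$;
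- $(\xi_0,\dots,\xi_3)$ is uniform on the sign vectors with product $+1$, and $\beta=(-\xi_0+\xi_1+\xi_2+\xi_3)/2$.

Both $\alpha$ and $\beta$ take values in $\{-1,+1\}$. Under both distributions, $\mathbb E[\xi_i\xi_j]=0$ for $i\ne j$.

Assign $\alpha$ to the vertices of $U$, $\beta$ to those of $W$, $\xi_i$ to those of $B_i$, and $\xi_0$ to all remaining vertices. The first distribution then gives a random sign vector on $V\setminus W$, and the second gives one on $V\setminus U$. Their second-moment matrices agree on the overlap. Together they define a matrix $X$, with the entries between $U$ and $W$ set to zero.

Every bag avoids $U$ or $W$, so $X$ is feasible. The eight monomials containing $\alpha$ or $\beta$ each contribute $1/2$, and the other three contribute zero. Therefore $Q\cdot X=4m+4$, and (S2) fails. □

### 4.2 The characterization

We now prove the main result.

**Theorem 4.2** *Statements (S1), (S2) and (S3) are equivalent in each of the following cases.*

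*(a) $G$ has a faithful 3-decomposition, and $\mathcal T$ is an elimination decomposition.*

*(b) $G$ is chordal, and $\mathcal T$ is arbitrary.*

*(c) $G$ has a universal vertex, and $\mathcal T$ is arbitrary.*

*Moreover, it suffices to test (S1) on one 3-decomposition: any faithful one in case (a), and the one from Lemma 2.1 in cases (b) and (c).*

*Proof* By Theorem 4.1, it remains to derive (S1) from (S3). Take the specified 3-decomposition, and let $A$ be a part whose torso $F$ has a $K_5$ minor. Then $F$ is 4-connected and nonplanar, and its models lift to $G$. We show that $A$ lies in a bag.

In cases (b) and (c), suppose that $u,v\in A$ share no bag. In case (b), they are nonadjacent in the chordal graph $F=G[A]$. In case (c), $F$ has a universal vertex. Either way, Lemma 2.2 gives a model with poles $\{u\},\{v\}$, and its lift is split. This contradicts (S3). So the vertices of $A$ pairwise share a bag, and $A$ lies in a bag.

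In case (a), let $u$ be the first vertex of $A$ in the elimination ordering. Suppose that $u$ is not universal in $F$. Theorem 3.1 gives a model with poles $\{u\},W$, where $W$ contains no neighbor of $u$ in $F$. Its lift has poles $\{u\}$ and $\widehat W$, where $\widehat W$ consists of $W$ and inner vertices of subdivided edges with both ends in $W$.

By (S3), some $y\in\widehat W$ shares a bag with $u$. By (E1), there is a $u$–$y$ path whose inner vertices precede $u$, and hence lie outside $A$. If $y\notin W$, continue along its subdivided edge to a vertex of $W$. In either case we obtain a walk from $u$ to $W$ with no inner vertex in $A$. Its ends are adjacent in $F$, a contradiction.

Thus $u$ is universal in $F$. By Lemma 2.2 and (S3), every other vertex of $A$ shares a bag with $u$. All these vertices are later than $u$, so (E2) places $A$ in one bag. □

The criterion becomes especially simple in the following settings.

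**Corollary 4.1** *Let $G$ be 4-connected, and let $\mathcal T$ be an elimination decomposition. Then (PR) is tight on $G$ if and only if $G$ is planar or $V$ is a bag. If $\mathcal T$ comes from an inclusion-minimal chordal extension, this holds if and only if $G$ is planar or complete.*

*Proof* Apply Theorem 4.2(a) to the decomposition with the single part $V$. By Wagner's theorem, $G$ has a $K_5$ minor exactly when it is nonplanar. For the last assertion, a complete graph with one edge deleted is chordal. Hence a complete graph is a minimal chordal extension only of itself. □

**Corollary 4.2** *Let $G$ be chordal, and let the bags of $\mathcal T$ be its maximal cliques. Then (PR) is tight on $G$ if and only if any two distinct bags share at most three vertices.*

*Proof* Sufficiency is the theorem of [9]. Suppose that distinct maximal cliques $C,C'$ share four vertices. By maximality, there are nonadjacent vertices $u\in C\setminus C'$ and $v\in C'\setminus C$. With the four common vertices, they form a split model. □

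For the last corollary, consider maximizing $x^TQx+c^Tx$ over sign vectors, where $Q$ is supported on an arbitrary graph $G_0$. Homogenize the problem with a universal vertex $o$, and add $o$ to every bag of a tree decomposition $\mathcal T_0$ of $G_0$.

**Corollary 4.3** *The resulting relaxation is tight for all such $Q$ and all $c$ if and only if the vertex set of every 3-connected component of $G_0$ lies in a bag of $\mathcal T_0$.*

*Proof* In the decomposition of Lemma 2.1(iii), the torsos arising from 3-connected components have a $K_5$ minor by Lemma 2.2. The others are planar. Apply Theorem 4.2(c). □

Neither hypothesis in Theorem 4.2(a) can simply be removed.

*Remark 4.1* Join three pairwise nonadjacent vertices $a,b,c$ to every vertex of a path $upqv$. The graph is 4-connected and nonplanar. For the bags $V\setminus\{u\}$ and $V\setminus\{v\}$, (S1) fails, since every 3-decomposition has $V$ as a part.

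A split model would have poles $\{u\},\{v\}$. The only four disjoint sets each adjacent to both poles are $\{a\},\{b\},\{c\},\{p,q\}$, and no three of these are pairwise adjacent. Thus (S3) holds, and the three statements are not all equivalent for arbitrary tree decompositions.

*Remark 4.2* Take a $K_4$ on $x,y,x',y'$ and four further vertices $z,z',a_1,a_2$. Join $z$ to $x,y,a_1,a_2$, and join $z'$ to $x',y',a_1,a_2$. Eliminating $z$ and $z'$ first gives the bags

$$\{z,x,y,a_1,a_2\},\qquad\{x,y,x',y',a_1,a_2\},\qquad\{z',x',y',a_1,a_2\}.$$

The graph has a $K_5$ minor, so some torso of every 3-decomposition has one. Deleting any set of at least five vertices contained in a bag leaves a component with at least four neighbors. Such a set cannot be a part, so (S1) fails.

Nevertheless, (S2) holds. Let $X$ be feasible. Consider the three graphs $G-\{a_1,a_2\}$, $za_1z'$ and $za_2z'$. For each, the matrices in its max-cut polytope that agree with $X$ on its edges give an interval of values for the entry $zz'$.

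These intervals meet pairwise, by the first part of the proof of Theorem 4.1 applied to $G-a_1$, to $G-a_2$ and to the cycle $za_1z'a_2$, with the bags restricted accordingly. They therefore have a common point. Lemma 4.1(iii) now glues the three matrices along $\{z,z'\}$.

## 5 Conclusions

We have placed the tightness of (PR) between two graph-theoretic conditions, for every graph and every tree decomposition. The conditions coincide for elimination decompositions of graphs with a faithful 3-decomposition. They also coincide for all decompositions of chordal graphs and of graphs with a universal vertex. In these cases, the relaxation is tight exactly when each 4-connected nonplanar torso lies in one bag, whatever the sizes of the overlaps.

These results concern tightness for all weights on a given graph. A particular objective may still be solved exactly when the conditions fail. We have not characterized tightness for all pairs $(G,\mathcal T)$, and Remarks 4.1 and 4.2 show that the three-way equivalence does not extend to them. We leave open whether (S2) and (S3) are equivalent for every graph when $\mathcal T$ comes from a minimal chordal extension.

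## References

1. Barahona, F.: The max-cut problem on graphs not contractible to $K_5$. Oper. Res. Lett. **2**, 107–111 (1983)
2. Barahona, F.: On cuts and matchings in planar graphs. Math. Program. **60**, 53–68 (1993)
3. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. **36**, 157–173 (1986)
4. Chimani, M., Juhnke-Kubitzke, M., Nover, A., Römer, T.: Cut polytopes of minor-free graphs. arXiv:1903.01817 (2019)
5. Deza, M.M., Laurent, M.: Geometry of Cuts and Metrics. Springer (1997)
6. Diestel, R.: Graph Theory, 5th edn. Springer (2017)
7. Fabila-Monroy, R., Wood, D.R.: Rooted $K_4$-minors. arXiv:1102.3760 (2011)
8. Kawarabayashi, K., Norine, S., Thomas, R., Wollan, P.: $K_6$ minors in large 6-connected graphs. arXiv:1203.2192 (2012)
9. Lu, C., Deng, Z., Fang, S.-C., Xing, W.: A tree decomposition-based branch-and-bound algorithm for the max-cut problem with chordal sparsity patterns. Manuscript
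10. Martinsson, A., Steiner, R.: Strengthening Hadwiger's conjecture for 4- and 5-chromatic graphs. arXiv:2209.00594 (2022)
11. Robertson, N., Seymour, P.D.: Graph minors. IX. Disjoint crossed paths. J. Combin. Theory Ser. B **49**, 40–77 (1990)
12. Rose, D.J., Tarjan, R.E., Lueker, G.S.: Algorithmic aspects of vertex elimination on graphs. SIAM J. Comput. **5**, 266–283 (1976)
13. Rowland, M., Pacchiano, A., Weller, A.: Conditions beyond treewidth for tightness of higher-order LP relaxations. In: AISTATS, PMLR **54**, 10–18 (2017)
14. Tutte, W.T.: Connectivity in Graphs. University of Toronto Press (1966)
15. Wagner, K.: Über eine Eigenschaft der ebenen Komplexe. Math. Ann. **114**, 570–590 (1937)
16. Weller, A.: Characterizing tightness of LP relaxations by forbidding signed minors. In: Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence (2016)
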